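# A Converse to Shifted Dissipativity and Feedback-Free Stability of Inductive Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which components can share a network with shifted dissipative synchronous generators (SGs) when no rotor-angle feedback is applied. The SGs have constant field flux, the lines are dynamic and lossy, and all stability statements are local. First, we show that any number of shifted dissipative SGs is stable on any network that has an infinite bus, has linear loads, and is inductive up to twice the synchronous frequency. Under a strict form of the last condition, one SG with an explicit amount of damping can replace the infinite bus. Second, we prove a converse. If a component fails to be passive from flux to current at even one subsynchronous frequency, then it destabilizes some network made of R–L lines, shifted dissipative SGs, and one infinite bus. Hence an SG whose swing frequency does not exceed the synchronous frequency causes no growing mode in any such network if and only if it is shifted dissipative or lies on the boundary of that class. The converse also shows that the limit of twice the synchronous frequency is sharp.

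**Index Terms.** Dissipativity, converse passivity, orbital stability, power system stability, synchronous generators.

## I. Introduction

This paper examines whether the shifted dissipativity property proposed by Jiang [1] is forced on the components of a power network. Its supply rate contains a cross term between the errors in rotor angle and terminal voltage. That term lets a power source satisfy the property, but it does not cancel when the supply rates are summed over a network. The remedy in [1] is a current injection at each generator, driven by the rotor angle of one distinguished machine. We remove the injection and ask what can still be connected to shifted dissipative generators. If the property were merely convenient, some larger class of machines should be admissible alongside them. We find that, for worst-case R–L networks and subsynchronous swing frequencies, only boundary cases can be added.

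For the SG model with stator dynamics, the single-machine infinite-bus (SMIB) problem has been studied in depth, including almost global stability [2], [3]. The multimachine results in [1] and [4] rely on added feedback.

A second line of work certifies small-signal stability through multipliers. Vorobev, Chevalier, and Turitsyn [5] rotate each admittance by 90° below the synchronous frequency, use ordinary passivity above it, and conclude by a homotopy. Their method now includes numerically synthesized multipliers and ranges of R/X ratios [6], [7]. Other certificates assume a small uniform R/X ratio [8], test each bus together with its lines [9], or use dynamic supply rates on a static network [10]. These are sufficient conditions, and a component that fails them need not cause any instability. Necessary and sufficient criteria are available for lossless static networks [11]. The classical converse passivity theorems [12], [13] allow an arbitrary passive system as the environment. They do not apply here, because our environment must consist of generators and lines and must have a consistent power flow.

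Our starting point is that the supply rate of [1] is, up to a total derivative and a positive factor, the inner product of the flux and current errors. Tellegen's theorem applies to this pairing [14]. Resistors act as storage in it, and inductors act as dissipation.

The first result is a closed-form test for shifted dissipativity that does not involve the stator resistance (Proposition 1).

The second result is stability without feedback on networks that have linear loads and are inductive up to twice the synchronous frequency. The topology, R/X ratios, and angle differences are otherwise unrestricted. We assume either an infinite bus (Proposition 2) or one sufficiently damped SG and a strict inductive margin (Proposition 3).

The main result is the converse (Proposition 4). It applies to any component with a rational small-signal admittance, including inverters and higher-order machines. For SGs with subsynchronous swing frequency, it gives a necessary and sufficient condition (Corollary 1).

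The proof of the converse uses the classical fact that resistance can produce negative damping in synchronous machines [15], [16]. We show that two light, shifted dissipative SGs in quadrature, joined by a resistive line, approximate an undamped resonator at any prescribed subsynchronous frequency. Such resonators take the role of the lossless test environments of [12].

Section II states the model, and Section III characterizes shifted dissipativity. Section IV proves the stability results, and Section V proves the converse. Section VI evaluates the conditions numerically, and Section VII concludes.

## II. Problem Setup

### A. Notation

We write $j$ for the imaginary unit, $(\cdot)^*$ for the conjugate transpose, $\langle x,y\rangle=\operatorname{Re}\{x^*y\}$, and $\mathbf 1$ for the vector of ones. Balanced three-phase quantities are complex space vectors. A bar denotes a steady-state value, taken at $t=0$ where a constant is required. The *rotating frame* is obtained by multiplying space vectors by $e^{-j\bar\omega t}$.

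### B. Power System Model

Each SG $e=1,\dots,g$ is connected between a bus and ground. As in [1], and omitting the index,

$$
J\dot\omega=-D\omega+T_m+\langle I,j\lambda\xi\rangle,\qquad \dot\theta=\omega,\qquad L\dot I=-RI-j\lambda\omega\xi+V. \tag{1}
$$

Here $\xi=e^{j\theta}$, the current $I$ flows into the machine, and $J,D,T_m,\lambda,L,R$ are positive constants.

A *line* obeys $L_e\dot I_e=-R_eI_e+V_e$ with $L_e,R_e>0$. It joins two buses, or a bus and ground, in which case it models a lagging load. Lines and stators are called *series branches*. Bus $n$ has a shunt that draws the current $C_n\dot V_n+G_nV_n$, where $C_n,G_n\ge0$. At most one bus is an infinite bus, with a prescribed voltage rotating at frequency $\bar\omega$. A network without one is *islanded*.

**Assumption 1.** Every bus is linked to ground or to the infinite bus by series branches. The system has a synchronous steady state, in which all space vectors rotate at a frequency $\bar\omega>0$.

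After the algebraic variables are eliminated, the circuit is a linear ODE in the independent inductor currents and the capacitor voltages. Its state matrix is Hurwitz. Indeed, with the sources set to zero, the stored energy decreases unless all series currents vanish. If they vanish identically, then so do all bus voltages.

Stability always means local exponential stability. It refers to the steady-state solution when there is an infinite bus, and to its orbit when the network is islanded.

## III. Shifted Dissipativity of Synchronous Generators

### A. The Supply Rate in Flux Form

Define

$$
\delta=\theta-\bar\theta,\qquad \nu=\omega-\bar\omega,\qquad \zeta=I-\bar I,\qquad \psi=L\zeta+\lambda(\xi-\bar\xi).
$$

Let $\mathbf z=(\delta,\nu,\zeta)$, with $\zeta$ expressed in the rotating frame. The supply rate of [1] is

$$
w=\frac{\lambda}{L}\langle \xi-\bar\xi,V-\bar V\rangle+\langle\zeta,V-\bar V\rangle .
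$$

Since $V-\bar V=\dot\psi+R\zeta$, we have the exact identity

$$
Lw=\frac{d}{dt}\frac{|\psi|^2}{2}+R\langle\psi,\zeta\rangle . \tag{2}
$$

**Definition 1.** The SG is *shifted dissipative* if there are $c_0>0$ and a $C^2$ function $S(\mathbf z)$, with a nondegenerate minimum $S(0)=0$, such that $\dot S\le w-c_0\|\mathbf z\|^2$ for all small $\mathbf z$ and $V-\bar V$.

This is the strict form of the property, which is the form verified and used in the stability proofs of [1].

### B. An Exact Condition

Set

$$
\mathcal K=\lambda\langle\bar I,\bar\xi\rangle,\qquad k=\frac{\lambda^2}{L},\qquad m(s)=Js^2+Ds+\mathcal K,\qquad p(\mu)=\operatorname{Re}m(j\mu)+\frac{|m(j\mu)|^2}{k}.
$$

For $\mathcal K\ge0$, define

$$
D_*=\sqrt J\left(\sqrt{\mathcal K+k}-\sqrt{\mathcal K}\right).
$$

Then $D_*^2\le Jk$, and expansion gives

$$
k\,p(\mu)=\left(\sqrt{\mathcal K(\mathcal K+k)}-J\mu^2\right)^2+(D^2-D_*^2)\mu^2 . \tag{3}
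$$

**Proposition 1 (Exact test).** The SG is shifted dissipative if and only if $\mathcal K>0$ and $D>D_*$. In that case $p(\mu)>0$ for all real $\mu$.

*Proof.* With $u=\lambda\langle\zeta,j\bar\xi\rangle$, we have

$$
J\dot\nu=-D\nu-\mathcal K\delta+u+O(\|\mathbf z\|^2),\qquad
\langle\psi,\zeta\rangle=L\langle\zeta,\bar\xi\rangle^2+\frac{u^2}{k}+u\delta+O(\|\mathbf z\|^3).
$$

*Step 1 (Sufficiency).* The number $\alpha_*=D_*^2/(Jk)\in(0,1)$ solves $4\alpha\mathcal K=k(1-\alpha)^2$. Choose $\alpha$ with $\alpha_*<\alpha<\min\{1,D^2/(Jk)\}$, and let

$$
W=\frac D2\Big(1+\frac{2\mathcal K}{k}\Big)\delta^2+\alpha J\nu\delta+\frac{DJ}{k}\nu^2 .
$$

This form is positive definite because $2D^2/k>\alpha^2J$. Differentiation gives

$$
\begin{aligned}
\langle\psi,\zeta\rangle-\dot W={}&L\langle\zeta,\bar\xi\rangle^2+\frac1k\Big(u+\frac{k(1-\alpha)}2\delta-D\nu\Big)^2\\
&+\Big(\alpha\mathcal K-\frac{k(1-\alpha)^2}4\Big)\delta^2+\Big(\frac{D^2}k-\alpha J\Big)\nu^2+O(\|\mathbf z\|^3).
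\end{aligned} \tag{4}
$$

The quadratic part is positive definite. By (2), the function $S=(|\psi|^2/2+RW)/L$ satisfies Definition 1.

*Step 2 (Necessity).* The second-order terms of the dissipation inequality give the same inequality for the linearized SG. The input $V$ can produce any smooth $\zeta(t)$.

First choose $\psi\equiv0$, so that $w=0$ and $u=-k\delta$. Then $m(s)+k$ must be Hurwitz, and hence $\mathcal K+k>0$.

Next choose $\langle\zeta,\bar\xi\rangle\equiv0$ and $\delta=\cos\mu t$. By (2), the time average of $w$ is a positive multiple of $p(\mu)$. Thus $p(\mu)>0$ for every $\mu$. Since $kp(0)=\mathcal K(\mathcal K+k)$, we obtain $\mathcal K>0$. Evaluating (3) where its first term vanishes gives $D>D_*$. ∎

## IV. Stability Implications for Multimachine Systems

### A. Network Assumption

**Assumption 2.** For all bus voltages that vanish at ground and at the infinite bus, the resulting branch voltages $V_e$ satisfy

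$$
\sum_nC_n|V_n|^2\le\kappa^2\sum_{e\in\mathcal L}\frac{L_e|V_e|^2}{R_e^2+(2\bar\omega)^2L_e^2}. \tag{5}
$$

With an infinite bus, $\mathcal L$ is the set of lines and $\kappa=1$. In an islanded network, $\mathcal L$ also contains the stator of SG 1, and $0\le\kappa<1$.

This is what we mean by *inductive up to twice the synchronous frequency*. For small resistances, it says that the circuit formed by $\mathcal L$ and the capacitors has no resonance below $2\bar\omega/\kappa$. It always holds when there are no capacitors.

### B. Flux Balance of the Network

Let $\mathbf Y(s)$ be the $g\times g$ admittance matrix seen by the internal voltages $d(\lambda_e\xi_e)/dt$, with the infinite bus grounded. It is real rational, stable, and strictly proper. Put $\mathbf A(s)=s\mathbf Y(s)$ and $\Phi=\operatorname{diag}(\lambda_e\bar\xi_e)$.

In the rotating frame, the linearized stator currents are $\boldsymbol\zeta=-\mathbf A(s+j\bar\omega)\,j\Phi\boldsymbol\delta$. The torque terms are therefore $\mathbf u=-\Lambda(s)\boldsymbol\delta$, where

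$$
\Lambda(s)=\tfrac12\big[\Phi^*\mathbf A(s+j\bar\omega)\Phi+\Phi\,\mathbf A(s-j\bar\omega)\Phi^*\big].
$$

The characteristic polynomial of the linearized system is a constant times the product of the circuit's Hurwitz polynomial and $\det\mathbf M(s)$, where

$$
\mathbf M(s)=\operatorname{diag}(m_e(s))+\Lambda(s).
$$

**Lemma 1.** Let Assumptions 1 and 2 hold, let $\boldsymbol\delta\in\mathbb C^g$, and put $\mathbf y=\Lambda(j\mu)\boldsymbol\delta$.

1. If $\mu\ge\bar\omega$, then $\operatorname{Im}\{\boldsymbol\delta^*\mathbf y\}\ge0$.
2. If $0\le\mu\le\bar\omega$ and there is an infinite bus, then $\langle\boldsymbol\delta,\mathbf y\rangle\ge\sum_e|y_e|^2/k_e$.
3. If $0\le\mu\le\bar\omega$, the network is islanded, and $\delta_1=0$, then
$$\langle\boldsymbol\delta,\mathbf y\rangle\ge(1-\kappa^2)\frac{|y_1|^2}{k_1}+\sum_{e\ge2}\frac{|y_e|^2}{k_e}.$$

*Proof.* Drive the circuit with rotor fluxes $\boldsymbol\phi e^{j\Omega t}$, where $\Omega\ne0$. Let $P\ge0$ be the resistive loss. The balance of complex power reads

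$$
\boldsymbol\phi^*\mathbf A(j\Omega)\boldsymbol\phi=\sum_{\rm series}L_e|I_e|^2-\sum_nC_n|V_n|^2+\frac{jP}{\Omega}. \tag{6}
$$

For $\Omega=0$, the left side and all currents vanish.

The number $\boldsymbol\delta^*\mathbf y$ is the mean of (6) over the two excitations

$$(\boldsymbol\phi,\Omega)=(\Phi\boldsymbol\delta,\ \mu+\bar\omega)\quad\text{and}\quad(\Phi^*\boldsymbol\delta,\ \mu-\bar\omega).$$

In case 1, both frequencies are nonnegative, which gives the claim.

In cases 2 and 3, we have $|\Omega|\le2\bar\omega$ and $V_e=(R_e+j\Omega L_e)I_e$ on $\mathcal L$. By (5), the capacitive sum in (6) is at most $\kappa^2\sum_{\mathcal L}L_e|I_e|^2$. If $I_e^\pm$ are the stator currents of the two excitations, then

$$|y_e|^2/k_e\le L_e\big(|I_e^+|^2+|I_e^-|^2\big)/2 .$$

Both claims follow. ∎

### C. Networks with an Infinite Bus

**Proposition 2.** Let Assumptions 1 and 2 hold for a network with an infinite bus. If every SG is shifted dissipative, then the synchronous steady state is locally exponentially stable.

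*Proof.* We use a homotopy and split the frequency axis at $\bar\omega$, as in [5]. Multiply the torque terms $\mathbf u$ in the linearization by $\tau\in[0,1]$. At $\tau=0$, the state matrix is Hurwitz because every $m_e$ is Hurwitz.

An eigenvalue $j\mu$ with $\mu\ge0$ would give $\boldsymbol\delta\ne0$ such that

$$\tau\Lambda(j\mu)\boldsymbol\delta=-\operatorname{diag}(m_e(j\mu))\,\boldsymbol\delta .$$

If $\mu\ge\bar\omega$, Lemma 1.1 gives $\mu\sum_eD_e|\delta_e|^2\le0$. If $\mu\le\bar\omega$, the inequality of Lemma 1.2 also holds for $\tau\mathbf y$, and it gives $\sum_ep_e(\mu)|\delta_e|^2\le0$. Both are impossible, so the state matrix is Hurwitz at $\tau=1$. ∎

**Remark 1 (A Lyapunov function).** Suppose there are no capacitors. Merge the infinite bus with ground, and treat each nonzero conductance as a branch with $L_e=0$. Let $\mathbf B$ be a loop matrix of full row rank and $\mathbf R=\operatorname{diag}(R_e)$. Put $\psi_e=L_e\zeta_e$ on the branches that are not stators, and let $\Psi=\mathbf B\boldsymbol\psi$. Kirchhoff's laws give $\boldsymbol\zeta=\mathbf B^{\mathsf T}\mathbf x$ for loop currents $\mathbf x$, and $\dot\Psi=-\mathbf{BRB}^{\mathsf T}\mathbf x$. Hence

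$$
\sum_{e=1}^gW_e+\tfrac12\big\langle\Psi,(\mathbf{BRB}^{\mathsf T})^{-1}\Psi\big\rangle
$$

has derivative $\sum_{e=1}^g\dot W_e-\langle\boldsymbol\psi,\boldsymbol\zeta\rangle$, which is locally negative definite by (4). The function itself is positive definite, because $\boldsymbol\delta=0$ and $\Psi=0$ imply $\sum L_e|\zeta_e|^2=\langle\Psi,\mathbf x\rangle=0$.

**Remark 2 (Identical machines need less damping).** Suppose all SGs share the same $(J,D,\mathcal K,k)$ with $\mathcal K>0$. Then Proposition 2 holds under the weaker condition

$$
D>D_\circ:=\sqrt J\big(\sqrt{\mathcal K+k/2}-\sqrt{\mathcal K}\big).
$$

To see this, consider a crossing with $\mu\le\bar\omega$ and $\|\boldsymbol\delta\|=1$. Then $-m(j\mu)=(q_++q_-)/2$, where $q_\pm$ are $\tau$ times the two values of (6). We have $\operatorname{Im}q_+\ge0$. By (5) and the Cauchy–Schwarz inequality, $\operatorname{Re}q_\pm\ge|q_\pm|^2/k$. With $x=\operatorname{Re}q_-/2\ge0$, it follows that $J\mu^2\ge\mathcal K+x$ and $D^2\mu^2\le x(k/2-x)$. Therefore

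$$D^2\le\max_{x\ge0}\frac{Jx(k/2-x)}{\mathcal K+x}=D_\circ^2,$$

which is a contradiction.

Since $D_\circ<D_*$, neither SMIB systems nor networks of identical machines can establish the necessity of $D_*$.

### D. Islanded Networks

For shifted dissipative SGs $e\ge2$, define the finite constants

$$
b_e=\sup_\mu\frac{D_e^2+J_e^2\mu^2}{p_e(\mu)},\qquad c=\max_{e\ge2}\,\sup_\mu\frac{k_e}{p_e(\mu)}.
$$

Also define

$$
Q=\max\Big\{0,-\sum_{e=1}^g\mathcal K_e\Big\},\qquad \varrho=\frac{(1+\kappa)\big(\sqrt Q+\kappa\sqrt{k_1}/2\big)}{(1-\kappa)^2\,\bar\omega}.
$$

**Proposition 3.** Let Assumptions 1 and 2 hold for an islanded network with $g\ge2$. Suppose that SGs $2,\dots,g$ are shifted dissipative and that

$$
D_1>\frac12\sqrt{\frac{k_1}{1-\kappa^2}}\left[\Big(\sum_{e\ge2}b_e\Big)^{1/2}+\varrho\sqrt{4+c}\right]. \tag{7}
$$

Then the synchronous orbit is locally exponentially stable. The constant $\mathcal K_1$ may have either sign.

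*Proof.* *Step 1 (Factor out the phase).* The steady-state stator currents are $-\mathbf A(j\bar\omega)\Phi\mathbf 1$, so $\mathbf M(0)\mathbf 1=0$. Thus $\mathbf M(s)\mathbf 1=s\,\mathbf d(s)$, where

$$
d_e(s)=J_es+D_e+r_e(s),\qquad \mathbf r(s)=\big(\Lambda(s)-\Lambda(0)\big)\mathbf 1/s .
$$

Let a prime denote deletion of the first index. The proof of Proposition 2, with Lemma 1.3, shows that $\mathbf M'(s)$ is invertible for $\operatorname{Re}s\ge0$. Put

$$\boldsymbol\eta=\big(0,-(\mathbf M')^{-1}\mathbf d'\big),\qquad \mathbf y=\Lambda\boldsymbol\eta,\qquad h=J_1s+D_1+r_1+y_1 .$$

The vector $\boldsymbol\delta=\mathbf 1+s\boldsymbol\eta$ satisfies $\delta_1=1$ and $\mathbf M\boldsymbol\delta=(sh,0,\dots,0)$. Cramer's rule gives

$$\det\mathbf M(s)=s\,h(s)\det\mathbf M'(s).$$

*Step 2 (Frequencies up to $\bar\omega$).* We use the following estimate, proved in Appendix A.

**Lemma 2.** For $0\le\mu\le\bar\omega$, it holds that $\sum_{e=1}^g|r_e(j\mu)|^2/k_e\le\varrho^2$.

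At $s=j\mu$ and for $e\ge2$, we have $y_e=-m_e\eta_e-d_e$. Since $|1+2m_e/k_e|^2=1+4p_e/k_e$,

$$
\langle\eta_e,y_e\rangle-\frac{|y_e|^2}{k_e}
=-p_e|\eta_e|^2-\Big\langle\Big(1+\frac{2m_e}{k_e}\Big)\eta_e,\,d_e\Big\rangle-\frac{|d_e|^2}{k_e}\le\frac{|d_e|^2}{4p_e}.
$$

Lemma 1.3 and the triangle inequality now yield

$$
|y_1|\le\frac12\sqrt{\frac{k_1}{1-\kappa^2}}\left[\Big(\sum_{e\ge2}b_e\Big)^{1/2}+\Big(c\sum_{e\ge2}\frac{|r_e|^2}{k_e}\Big)^{1/2}\right].
$$

By Lemma 2 and Cauchy–Schwarz, $|r_1|+|y_1|$ is at most the right side of (7). Hence $\operatorname{Re}h(j\mu)>0$.

*Step 3 (Higher frequencies).* For $\mu\ge\bar\omega$, Lemma 1.1 gives

$$\mu\operatorname{Re}h(j\mu)=\operatorname{Im}\{\boldsymbol\delta^*\mathbf M\boldsymbol\delta\}\ge\mu D_1 .$$

*Step 4 (Locate the eigenvalues).* The real rational function $h-J_1s$ is analytic for $\operatorname{Re}s\ge0$ and tends to $D_1$ at infinity. By the minimum principle, its real part is positive on this half-plane, and so is that of $h$. Zero is therefore a simple eigenvalue, and all other eigenvalues have negative real parts. Passing to the frame attached to rotor 1 removes the zero eigenvalue, which proves the claim. ∎

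**Remark 3.** Apart from $\bar\omega$ and the operating constants $\mathcal K_e$, the network enters (7) only through $\kappa$. The corresponding condition in [1] involves every line and the reciprocal of every shunt conductance. On the other hand, the feedback in [1] accommodates nonlinear monotone loads and does not require (5), so neither result contains the other.

## V. The Converse

### A. Compatible Components

In this section we identify space vectors in the rotating frame with vectors in $\mathbb R^2$. A linearized solution proportional to $e^{st}$ then has amplitudes in $\mathbb C^2$. Let

$$
\mathbf j=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \mathbf T(s)=s\mathbf I+\bar\omega\,\mathbf j .
$$

For $s\ne\pm j\bar\omega$, a voltage amplitude $\mathbf v$ has the *flux amplitude* $\mathbf f=\mathbf T^{-1}\mathbf v$. Let $\mathbf i$ denote the current amplitude. Let $\mathbf a\in\mathbb R^2$ represent $j\bar\xi$, and call it the *axis* of the SG. A line and an SG obey, respectively,

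$$
\mathbf f=(L\mathbf I+R\mathbf T^{-1})\,\mathbf i,\qquad
\mathbf f=\Big(L\mathbf I+R\mathbf T^{-1}+\frac{\lambda^2}{m(s)}\mathbf a\mathbf a^{\mathsf T}\Big)\mathbf i . \tag{8}
$$

A *component* is a one-port between a bus and ground, together with a synchronous steady state $(\bar V,\bar I)$. We require its linearization in the rotating frame to be finite-dimensional and time-invariant, with a rational $2\times2$ admittance $\mathbf Y_{\rm c}(s)$. Its *flux admittance* is $\mathbf F(s)=\mathbf Y_{\rm c}(s)\mathbf T(s)$.

**Definition 2.** A *test network* consists of one copy of the component, one infinite bus, lines, and shifted dissipative SGs. It has a synchronous steady state in which the component operates at $(\bar V,\bar I)$. The component is *compatible* if no test network has a nonzero linearized solution proportional to $e^{st}$ with $\operatorname{Re}s>0$.

When the test network is a smooth ODE, such a solution implies instability of the nonlinear system.

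### B. Necessity of Flux Passivity

**Proposition 4 (Converse).** Every compatible component satisfies

$$
\mathbf F(j\mu)+\mathbf F(j\mu)^*\succeq0 \tag{9}
$$

for all $\mu\in(0,\bar\omega)$ such that $j\mu$ is not a pole of $\mathbf F$.

The following lemma lets us prescribe the power flow with almost no effect on the dynamics. A *feeder* is a chain of four lines from a bus to the infinite bus, with a shifted dissipative SG at each of the three intermediate buses.

**Lemma 3.** Fix $\varepsilon>0$, a steady-state bus voltage, and a nonzero current. For every infinite-bus voltage of sufficiently large modulus, there is a feeder that delivers this current at this bus voltage. Its flux admittance has norm at most $\varepsilon$ for all $\operatorname{Re}s>0$.

The proof is given in Appendix B. Where the required current is zero, we omit the feeder.

*Proof of Proposition 4.* Suppose (9) fails at $\mu$, and write $\mathbf T=\mathbf T(j\mu)$. Choose $\mathbf f$ with $\langle\mathbf f,\mathbf F(j\mu)\mathbf f\rangle<0$. After a small perturbation of $\mathbf f$, the real and imaginary parts of $\mathbf v=\mathbf T\mathbf f$ are linearly independent. We place the component at bus 0 and construct seven one-ports in parallel with it.

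*Step 1 (Seven target currents).* Consider the three-dimensional real space

$$\mathcal H=\{\mathbf y\in\mathbb C^2:\langle\mathbf f,\mathbf y\rangle=0\}.$$

Since $\mathbf T^*=-\mathbf T$, every real symmetric matrix $\mathbf S$ satisfies $\mathbf f^*(j\mathbf{TSv})=-j\mathbf v^*\mathbf{Sv}$, which is imaginary. Thus $\mathbf S\mapsto j\mathbf{TSv}$ maps into $\mathcal H$. This map is injective by the choice of $\mathbf v$, and hence onto.

Let $\mathbf a$ range over $(1,0)$, $(0,1)$, and $(1,1)/\sqrt2$. The matrices $\mathbf a\mathbf a^{\mathsf T}$ form a basis of the symmetric matrices. Denote the six vectors $\pm j\mathbf T\mathbf a\mathbf a^{\mathsf T}\mathbf v$ by $\mathbf y_1,\dots,\mathbf y_6$, and put $\mathbf y_7=\mathbf f$.

The vector $-\mathbf F(j\mu)\mathbf f$ is a positive multiple of $\mathbf f$ plus an element of $\mathcal H$. Therefore

$$
\sum_{n=1}^7t_n\mathbf y_n=-\mathbf F(j\mu)\mathbf f \tag{10}
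$$

has a solution with all $t_n>0$. The $\mathbf y_n$ span $\mathbb C^2$ over $\mathbb R$, so a positive solution persists under all sufficiently small perturbations of the $\mathbf y_n$ and of the right side.

*Step 2 (A resonator made of two SGs).* Fix $\mathbf a$ and $\gamma>0$. Join bus 0 to a new bus 1 by a line of resistance 1. Join bus 1 to a new bus 2 by a line of resistance $1/\gamma$. Give both lines the inductance $\varepsilon\in(0,1)$. At buses 1 and 2, place SGs with axes $\mathbf a$ and $\mathbf{ja}$ and with

$$
\lambda=D=1,\qquad L=R=\varepsilon,\qquad J=\varepsilon^2,\qquad \bar I=\varepsilon\bar\xi,\qquad T_m=\bar\omega .
$$

These SGs are shifted dissipative, since $\mathcal K=\varepsilon$ and $D_*^2\le Jk=\varepsilon<1$.

The amplitude equations extend continuously to $\varepsilon=0$. By (8), the fluxes at buses 1 and 2 are then $\mathbf a\delta_1$ and $\mathbf{ja}\,\delta_2$. Moreover, $s\delta_n$ is the component of the $n$th machine's current along its axis. With flux $\mathbf f$ at bus 0 and $s=j\mu$, Kirchhoff's current law gives

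$$
s\delta_2=\gamma(\bar\omega\delta_1-s\delta_2),\qquad
s\delta_1=\mathbf a^{\mathsf T}\mathbf v-s\delta_1-\gamma(s\delta_1+\bar\omega\delta_2).
$$

Eliminating $\delta_2$, we obtain $j\chi\,\delta_1=\mathbf a^{\mathsf T}\mathbf v$, where

$$
\chi(\gamma)=(2+\gamma)\mu-\frac{\gamma^2\bar\omega^2}{(1+\gamma)\mu}.
$$

If $\chi\ne0$, the amplitude equations are uniquely solvable. The current drawn from bus 0 is $\mathbf i=\mathbf T(\mathbf f-\mathbf a\delta_1)$, and

$$
|\chi|\,\mathbf i=|\chi|\,\mathbf v+\operatorname{sign}(\chi)\,j\mathbf T\mathbf a\mathbf a^{\mathsf T}\mathbf v. \tag{11}
$$

Now $\chi(0)=2\mu>0$, and $\chi(\gamma)\to-\infty$ as $\gamma\to\infty$ because $\mu<\bar\omega$. Hence $\chi$ takes arbitrarily small values of both signs. We fix six resonators for which (11) approximates $\mathbf y_1,\dots,\mathbf y_6$ within half the tolerance of Step 1.

The seventh one-port is a line to ground with $L=1$ and $R=\varepsilon$. At $\varepsilon=0$ it draws $\mathbf y_7$.

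*Step 3 (The steady state).* Bus 0 has voltage $\bar V$, and (1) determines the voltage at each resonator SG. These voltages determine the line currents.

Give each one-port its own feeders, one at each of its buses, including bus 0. Choose their currents so that Kirchhoff's law holds at the internal buses and the one-port draws no steady-state current from bus 0. One more feeder supplies $\bar I$ to the component. There are finitely many feeders, so Lemma 3 provides all of them from a single infinite bus.

Each one-port can now be scaled by any $t>0$. To do so, divide all its resistances and inductances by $t$ and multiply all its $J,D,T_m$ by $t$. Its voltages are unchanged. Its currents, its flux admittance, and the constants $\mathcal K,k,D_*$ are multiplied by $t$. Scaling thus preserves both the steady state and shifted dissipativity.

*Step 4 (A growing solution).* The amplitude equations of each one-port depend continuously on $s$, $\varepsilon$, and the feeder admittances. They are nonsingular at $s=j\mu$, $\varepsilon=0$, and zero feeder admittance.

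Choose $\varepsilon>0$ small. Choose $s$ close to $j\mu$, with $\operatorname{Re}s>0$ and outside the component's own spectrum. By Lemma 3, the seven currents drawn at flux $\mathbf f$, normalized as in Step 2, lie within the tolerance of Step 1. The current drawn by the component and its feeder is likewise close to $\mathbf F(j\mu)\mathbf f$.

The perturbed equation (10) therefore has a positive solution. Scale the one-ports accordingly. The current amplitudes at bus 0 then sum to zero, and the test network has a nonzero solution proportional to $e^{st}$. ∎

### C. Consequences

**Corollary 1 (Maximality).** Consider an SG (1) with $\mathcal K+k\le J\bar\omega^2$. It is compatible if and only if

$$
\mathcal K\ge0\qquad\text{and}\qquad D\ge\sqrt J\left(\sqrt{\mathcal K+k}-\sqrt{\mathcal K}\right). \tag{12}
$$

The hypothesis says that the lossless SMIB swing frequency $\sqrt{(\mathcal K+k)/J}$ is at most $\bar\omega$. No restriction is placed on the stator resistance.

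*Proof.* Suppose (12) holds. Increase $\mathcal K$ and $D$ slightly in the linearization of a test network. The proof of Proposition 2 shows that the resulting state matrix is Hurwitz. By continuity, the original matrix has no eigenvalue with positive real part.

Suppose $\mathcal K<0$. Connect the SG to an infinite bus by one line of inductance $\ell$. Then $\mathbf M(0)\le\mathcal K+\lambda^2/(L+\ell)$, which is negative for large $\ell$. Since $\mathbf M(s)\to+\infty$ as $s\to+\infty$, there is a positive real eigenvalue.

Finally, suppose $\mathcal K\ge0$ and $D<D_*$. By (3) and the hypothesis, $p(\mu)<0$ on a subinterval of $(0,\bar\omega)$. Pick $\mu$ in that interval at which the SG matrix in (8) is invertible. For $\mathbf i=\mathbf a$,

$$
\langle\mathbf f,\mathbf i\rangle=L\operatorname{Re}\Big\{1+\frac{k}{m(j\mu)}\Big\}=\frac{Lk\,p(\mu)}{|m(j\mu)|^2}<0 .
$$

Thus (9) fails. ∎

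**Corollary 2 (Sharpness of the frequency limit).** Proposition 2 becomes false if $2\bar\omega$ in (5) is replaced by any $\Omega_0\in[0,2\bar\omega)$.

*Proof.* Take as the component a line $(R,L)$ to ground in parallel with the capacitance $C=L/(R^2+\Omega_0^2L^2)$. Every test network then satisfies the modified condition.

Choose $\Omega$ with $\max\{\Omega_0,\bar\omega\}<\Omega<2\bar\omega$. Put $\mu=\Omega-\bar\omega$, and take a unit vector with $\mathbf{jf}=j\mathbf f$. Then

$$\langle\mathbf f,\mathbf F(j\mu)\mathbf f\rangle=\Omega^2\Big(\frac{L}{R^2+\Omega^2L^2}-C\Big)<0 .$$

By Proposition 4, some test network is unstable. ∎

**Corollary 3 (Reactive power).** Suppose that a component has a smooth state-space model with voltage input, and that the model is invariant under a common phase shift. Suppose also that its state matrix at fixed terminal voltage is nonsingular. If the component is compatible, then it does not export reactive power: $\operatorname{Im}\{\bar I^*\bar V\}\ge0$.

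*Proof.* Differentiating the family of phase-shifted steady states gives $\mathbf Y_{\rm c}(0)\mathbf j\bar V=\mathbf j\bar I$. Hence $\bar V^{\mathsf T}\mathbf F(0)\bar V=\bar\omega\operatorname{Im}\{\bar I^*\bar V\}$. Now let $\mu\to0$ in (9). ∎

**Remark 4.** The results of [1] apply only to machines that absorb reactive power. Corollary 3 shows that no phase-invariant local controller meeting its hypotheses can remove this restriction while keeping compatibility.

These are worst-case statements. The test networks use very light machines, extreme R/X ratios, and large voltage ratios. They do not rule out weaker certificates on restricted families of networks, such as those in [7].

## VI. Numerical Examples

We use the per-unit data of [1]:

$$\bar\omega=1,\quad J=3.53,\quad R=0.0211,\quad L=2.1,\quad \lambda=0.711,\quad |\bar V|=1,\quad \bar P=-0.2 .$$

On the branch with the smaller load angle, $k\approx0.2407$ and $\mathcal K\approx0.0330$. The hypothesis of Corollary 1 holds. Table I lists the resulting damping bounds. Its first row follows from a $2\times2$ principal minor of the matrix condition in [1].

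**Table I. Damping bounds**

| Property | Bound on $D$ | Type |
|---|---|---|
| Matrix condition of [1] | $\lambda^2/(4R)\approx5.99$ | necessary |
| Shifted dissipativity; compatibility | $D_*\approx0.642$ | exact |
| Stability of identical machines (Remark 2) | $D_\circ\approx0.395$ | sufficient |

With $D=0.5$, any number of copies of this machine, each at this operating point, is stable on every R–L network with an infinite bus. Nevertheless, a single copy destabilizes some network whose other machines are all shifted dissipative. With $D=0.65$, this cannot happen.

For an islanded example, take $n$ such machines with the nominal damping $D=19$. Connect them through any network without capacitors to one further SG of their combined size, so that $k_1=nk$. Both suprema in Section IV-D are attained at $\mu=0$, giving $b_e\approx9.63\times10^3$ and $c\approx6.42$.

Here $\kappa=0$, and (6) gives

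$$Q=\sum_{\rm series}L_e|\bar I_e|^2=-\sum_{e=1}^g\mathcal K_e\le\Big(Q\sum_{e=1}^gk_e\Big)^{1/2}.$$

Hence $Q\le2nk$, and (7) holds whenever $D_1\ge25n$. The required damping per unit of machine size is independent of $n$ and of the network.

## VII. Conclusion

Shifted dissipativity of a constant-flux SG is strict passivity from flux to current, and it has a closed-form test. On networks with linear loads that are inductive up to twice the synchronous frequency, it gives local stability without rotor-angle feedback. This requires an infinite bus, or one sufficiently damped machine and a strict inductive margin. Conversely, shifted dissipative SGs and R–L lines can turn any subsynchronous violation of flux passivity into an instability. Among SGs with subsynchronous swing frequency, the shifted dissipative class is therefore maximal up to its boundary. We have not shown that the islanded bound (7) is sharp.

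## Appendix

### A. Proof of Lemma 2

Write

$$\|I\|_L^2=\sum_{\rm series}L_e|I_e|^2,\qquad \|V\|_C^2=\sum_nC_n|V_n|^2,\qquad E=\max\{\|\bar I\|_L,\|\bar V\|_C\}.$$

*Step 1 (Stored energy).* At the steady state, (6) gives $\|\bar I\|_L^2-\|\bar V\|_C^2=-\sum_e\mathcal K_e$. Hence $E\le\|\bar V\|_C+\sqrt Q$.

On the lines, $\bar V_e=(R_e+j\bar\omega L_e)\bar I_e$. On stator 1 there is the additional term $j\bar\omega\lambda_1\bar\xi_1$. By (5) and the triangle inequality, $\|\bar V\|_C\le\kappa(E+\sqrt{k_1}/2)$. Therefore

$$
E\le\frac{\sqrt Q+\kappa\sqrt{k_1}/2}{1-\kappa}.
$$

*Step 2 (Change of frequency).* Let $(I,V)$ be the response of the circuit to the fluxes $\Phi\mathbf 1e^{j\Omega t}$, where $\Omega=\tau\bar\omega$, $\tau\in(0,2]$, and $\tau\ne1$. Put

$$X=\frac{I-\bar I}{\tau-1},\qquad U=\frac{V-\tau\bar V}{\tau-1}.$$

The internal voltages cancel in $U$. The series branches and the shunts then satisfy, respectively,

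$$
U_e=R_e(X_e-\bar I_e)+j\Omega L_eX_e,\qquad X_n-\bar I_n=G_nU_n+j\Omega C_n(U_n+\bar V_n).
$$

The currents $X-\bar I$ and the voltages $U$ satisfy Kirchhoff's laws. The imaginary part of Tellegen's identity gives

$$
\sum_{\rm series}L_e\langle X_e-\bar I_e,X_e\rangle=\sum_nC_n\langle U_n+\bar V_n,U_n\rangle .
$$

With $x=\|X\|_L$ and $y=\|U\|_C$, this implies $x^2-Ex\le y^2+Ey$, and hence $x\le y+E$.

Also $|U_e|\le|R_e+j\Omega L_e|\,(|X_e|+|\bar I_e|)$, so (5) gives $y\le\kappa(x+E)$. It follows that $x\le(1+\kappa)E/(1-\kappa)\le\bar\omega\varrho$. Equivalently,

$$\|I-\bar I\|_L\le\varrho\,|\Omega-\bar\omega| .$$

*Step 3 (The two sidebands).* For $0<\mu<\bar\omega$, let $I^\pm$ be the responses at $\Omega=\bar\omega\pm\mu$. Since $\mathbf A$ has real coefficients,

$$|r_e(j\mu)|\le\frac{\lambda_e}{2\mu}\big(|I_e^+-\bar I_e|+|I_e^--\bar I_e|\big).$$

Step 2 and the triangle inequality give the claim. The endpoints follow by continuity. ∎

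### B. Proof of Lemma 3

*Step 1 (Voltages).* Let $\bar V_0$ and $\bar I_0\ne0$ be the prescribed voltage and current. Give the first line the inductance $1/\varepsilon$ and a resistance $R>0$ for which

$$\bar V_1=\bar V_0+(R+j\bar\omega/\varepsilon)\bar I_0\ne0 .$$

Let the infinite-bus voltage $\bar V_4$ satisfy $|\bar V_4|\ge27|\bar V_1|$. The principal cube root $\rho$ of $\bar V_4/\bar V_1$ has $\operatorname{Re}\rho\ge3/2$. Set $\bar V_2=\rho\bar V_1$ and $\bar V_3=\rho^2\bar V_1$.

*Step 2 (Lines).* A pure inductance $\ell$ from bus $n+1$ to bus $n$ delivers to bus $n$ the reactive power

$$(\operatorname{Re}\rho-1)\,|\bar V_n|^2/(\bar\omega\ell).$$

This is arbitrarily large for small $\ell$. For $n=1,2,3$ in turn, choose $\ell$ and then a small positive resistance so that the surplus current $\bar I_n$ at bus $n$ satisfies $\operatorname{Im}\{\bar I_n^*\bar V_n\}>0$.

*Step 3 (Machines).* The SG at bus $n$ must absorb $\bar I_n$. Choose any $R>0$, and define $\lambda\bar\xi$ by

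$$j\bar\omega\lambda\bar\xi=\bar V_n-(R+j\bar\omega L)\bar I_n .$$

Then $\mathcal K=\operatorname{Im}\{\bar I_n^*\bar V_n\}/\bar\omega-L|\bar I_n|^2$, which is positive for small $L$. In particular, $\lambda>0$. Take $J=1$, and take $D$ so large that $D>D_*$ and $T_m=D\bar\omega-\langle\bar I_n,j\lambda\bar\xi\rangle>0$. By Proposition 1, this SG is shifted dissipative.

*Step 4 (Admittance).* For a shifted dissipative SG, the function $1+k/m(s)$ is analytic for $\operatorname{Re}s\ge0$ and tends to 1 at infinity. On the imaginary axis its real part is $kp/|m|^2>0$, so its real part is positive on the whole half-plane. The Hermitian part of $\mathbf T(s)^{-1}$ is positive definite for $\operatorname{Re}s>0$.

Hence every branch matrix (8) of the feeder has a positive definite Hermitian part, and each port flux $\mathbf f$ determines a unique port current $\mathbf i$. Applying Tellegen's theorem and retaining only the first line gives $\langle\mathbf f,\mathbf i\rangle\ge\|\mathbf i\|^2/\varepsilon$. Therefore $\|\mathbf i\|\le\varepsilon\|\mathbf f\|$. ∎
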